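# Optimal Stability of Sampling from a Union of Subspaces at and above the Minimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A union of $L$ subspaces can be sampled without loss using $k_{\max}$ linear measurements, where $k_{\max}$ is the largest dimension of a sum of two of the subspaces. The usual stability guarantees need a multiple of $k_{\max}+\ln L$ measurements. We ask how unstable sampling at the minimal rate has to be when the measurements are designed for the model. The answer does not depend on any dimension. Any $L$ subspaces of dimension $k$ admit a single orthogonal projection of rank $k$ whose condition number on their union is at most $1/\sin(\pi/2L)$. This is the exact worst case for every $k$ and every odd $L$, whereas a Gaussian matrix can be worse by a factor of order $k$. It follows that the worst-case bi-Lipschitz distortion with $k_{\max}$ samples is of order $L^2$.

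We then study the value of additional samples. Once their number exceeds $\min\{L,\sqrt k\}+1$, we determine the optimal condition number to within a factor of order $\sqrt{\ln L}$. For large $k$ there is a long plateau, on which further samples bring almost no benefit. For unions of lines we find the exact order for every number of samples. This improves the random projection bound for linear embeddings into low dimensions.

**Index Terms**

Unions of subspaces, sampling theorems, condition numbers, plank theorems, dimension reduction

## I. INTRODUCTION

### A. Unique and stable sampling

Suppose that a signal $x$ from a union of subspaces

$$\mathcal A=\bigcup_{j=1}^L S_j\subset\mathbb R^N,\qquad \dim S_j\le k,$$

is observed through $y=\Phi x\in\mathbb R^M$. Let $k_{\max}=\max_{i\ne j}\dim(S_i+S_j)$. Building on work of Lu and Do [2], Blumensath and Davies [1] showed that almost every $\Phi$ is one to one on $\mathcal A$ if $M\ge k_{\max}$, and that none is if $M<k_{\max}$.

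They also studied the Lipschitz constants $K_F$ of $\Phi$ on $\mathcal A$ and $K_I$ of its inverse. A random matrix keeps $K_FK_I$ bounded when $M$ is a large multiple of $k_{\max}+\ln L$. Conversely, a packing argument gives $K_FK_I\ge \Delta(\mathcal A)L^{1/M}/4$, where $\Delta(\mathcal A)\le2$ measures the separation of the subspaces.

These results leave open the price of working at the minimal rate. If $L$ is fixed and $M=k_{\max}$ is large, the packing bound is trivial, while the condition number of a Gaussian matrix grows with $M$. Is this growth a property of the problem, or only of the matrix? And how much does each further sample help?

### B. The optimal condition number

Define

$$\kappa(\Phi,\mathcal A)=\frac{\max\{\|\Phi x\|:x\in\mathcal A,\ \|x\|=1\}}{\min\{\|\Phi x\|:x\in\mathcal A,\ \|x\|=1\}},$$

with $\kappa=\infty$ if the denominator vanishes. After the best rescaling of $\Phi$, the $\mathcal A$-restricted isometry constant of [1] is $\delta_{\mathcal A}=(\kappa^2-1)/(\kappa^2+1)$.

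*Definition (optimal condition number):* Let

$$\kappa^*(k,L,M)=\sup_{N,\mathcal A}\ \inf_{\Phi\in\mathbb R^{M\times N}}\kappa(\Phi,\mathcal A),$$

where $\mathcal A$ ranges over unions of at most $L$ subspaces of dimension at most $k$. Define $K^*(d,L,M)$ in the same way for the product $K_FK_I$, with $\mathcal A$ ranging over unions of at most $L$ subspaces that have $k_{\max}\le d$.

Differences of signals fill a union of $\bar L=\binom L2$ subspaces, so

$$K^*(d,L,M)\le\kappa^*(d,\bar L,M).\tag{1}$$

### C. Contribution

Most work on stable embeddings concerns distortion close to one. This includes the general theory of random embeddings of unions [3] and the sharp forms of the Johnson–Lindenstrauss lemma [4], [5]. Close to the minimal rate, the best general estimate known to us comes from a union bound and the Gaussian tail estimates of [6], [7]. With

$$q=M-k+1,\qquad \rho=\frac{\sqrt{M(M+\ln L)}}{q},$$

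it reads

$$\kappa^*(k,L,M)\le C\rho L^{1/q}.\tag{2}$$

At $M=k$ the right side is of order $L\sqrt{k(k+\ln L)}$. The case $M=k$ is also related to Noethen's work on common complements [8], where the exponent in the bound grows with $k$. For $k=1$ and $M\le2$, sharp estimates follow from the plank theorems recalled in subsection II-A.

Our first contribution is to show that $\kappa^*(k,L,k)$ is $2L/\pi+O(1/L)$, uniformly in $k$, and to find its exact value for odd $L$. The proof gives a plank theorem for subspaces of any dimension, together with a design algorithm.

Our second contribution is a pair of upper and lower bounds for $M>k$. The upper bound shows that a number of extra samples independent of $k$ brings the condition number down to order $\sqrt L$. The lower bound shows that a substantial further improvement needs a number proportional to $k$.

Finally, for $k=1$ and every $M\ge2$, we show that (2) can be improved by a factor of order $\rho^{2/M}$, and by no more.

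### D. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. A Gaussian matrix has independent standard normal entries.

When proving upper bounds we enlarge each $S_j$ to dimension $k$. We write $\Omega_j$ for a matrix whose columns are an orthonormal basis of $S_j$, and put $X_j=\Phi\Omega_j$. Its smallest singular value is $\sigma_{\min}(X_j)$.

### E. Paper Overview

Section II treats the minimal rate. Section III gives sufficient and necessary conditions above that rate. Section IV considers unions of lines and unions of infinitely many subspaces. The proofs are collected in the appendices.

## II. STABILITY AT THE MINIMAL RATE

### A. Plank theorems

For lines and a single sample, our question is answered by two known results.

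*Theorem 2.1 (Jiang and Polyanskii [10]; Ball [11]):* Let $u_1,\dots,u_L$ be unit vectors.

1. In $\mathbb R^N$, if $\theta_j\ge0$ and $\sum\theta_j\le\pi/2$, some unit vector $\phi$ satisfies $|\langle\phi,u_j\rangle|\ge\sin\theta_j$ for all $j$.
2. In $\mathbb C^N$, if $p_j\ge0$ and $\sum p_j\le1$, some unit vector $\phi$ satisfies $|\langle\phi,u_j\rangle|^2\ge p_j$ for all $j$.

Ortega-Moreno [12], [13] and Zhao [14] gave proofs of such statements by maximising a product of linear forms. Glazyrin, Karasev and Polyanskii [15], [16] extended the method to general polynomials. We borrow this method, including their subdivision of unequal zones and their use of a Gaussian weight.

Applied directly to $\prod_j\det X_j$, the polynomial theorems give a bound that grows with $k$, because the degree is $kL$. The observation needed here is that the smallest singular value of any $X_j$ can be steered by rotating *one row* of $\Phi$. Along that rotation the degree is only $L$. The linearity of a determinant in one row is used in a similar way in the maximal volume method [17].

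### B. The case $M=k$

*Theorem 2.2:* Let $S_1,S_2,\dots$ be finitely or countably many $k$-dimensional subspaces of a real Hilbert space. Let $\theta_j\ge0$ satisfy $\sum_j\theta_j\le\pi/2$. Then there are orthonormal vectors $\phi_1,\dots,\phi_k$ such that $\Phi x=(\langle\phi_i,x\rangle)_{i=1}^k$ satisfies

$$\sin\theta_j\,\|x\|\le\|\Phi x\|\le\|x\|\qquad\text{for all } j \text{ and all } x\in S_j .$$

The proof is in Appendix I. Equal angles give the upper bound in the next theorem, and the lower bounds are proved in Appendix II.

*Theorem 2.3:* For all $k\ge1$ and $L\ge2$,

$$\cot\frac{\pi}{2L}\le\kappa^*(k,L,k)\le\frac1{\sin(\pi/2L)},$$

with equality on the right when $L$ is odd.

Thus the best restricted isometry constant that can be guaranteed with $k$ samples satisfies $1-\delta_{\mathcal A}\sim\pi^2/(2L^2)$ as $L\to\infty$, whatever the value of $k$.

A nearly optimal matrix can be found by local search. One step consists of $L$ singular value decompositions and the maximisation of a univariate trigonometric polynomial of degree at most $L$.

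*Proposition 2.4:* Let $0<\eta<1$. Started from a random matrix with orthonormal rows, the search described in Appendix I stops after at most $kL\ln(4N)/(2\eta^2)$ updates in expectation. Its output satisfies $\kappa(\Phi,\mathcal A)\le1/\sin((1-\eta)\pi/2L)$.

Complex signals behave better, as shown in Appendix III.

*Theorem 2.5:* Let $S_1,\dots,S_L\subset\mathbb C^N$ have dimension $k$, and let $p_j>0$ satisfy $\sum p_j\le1$. Some $\Phi\in\mathbb C^{k\times N}$ with orthonormal rows satisfies $\|\Phi x\|^2\ge p_j\|x\|^2$ on each $S_j$.

In particular, condition number $\sqrt L$ is attainable. The hypothesis $\sum p_j\le1$ is necessary for mutually orthogonal subspaces, since then $\sum_j\|X_j\|_F^2\le k$.

### C. The case $M=k_{\max}$

The sums $S_i+S_j$ are not arbitrary subspaces, so (1) could be wasteful. The following bound, proved in Appendix II, shows that at the minimal rate it loses only a constant.

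*Theorem 2.6:* For all $d\ge2$, $L\ge2$ and $q\ge1$,

$$K^*(d,L,d+q-1)\ge \frac cq\,L^{2/q}.\tag{3}$$

Together with (1) and Theorem 2.3, this gives

$$cL^2\le K^*(d,L,d)\le\binom L2 .$$

## III. THE VALUE OF ADDITIONAL SAMPLES

Throughout this section $L\ge3$ and $q=M-k+1\ge2$.

### A. A sufficient condition

*Theorem 3.1:* If $q=2$, then $\kappa^*(k,L,M)\le\sqrt{eML}$. If $q\ge3$, then

$$\kappa^*(k,L,M)^2\le L\left(1+\frac{\min\{M,\ L(q-1)\}}{(q-1)(q-2)}\right).$$

The proof is in Appendix IV. The theorem has two direct consequences. First, $M=k+L+1$ samples always allow condition number $\sqrt{2L}$. Second, by (1) and (3),

$$cL\le K^*(d,L,d+1)\le C\sqrt d\,L\qquad(d\ge2).$$

For fixed $k_{\max}$, a single extra sample therefore reduces the worst-case distortion from order $L^2$ to order $L$.

### B. A necessary condition

*Theorem 3.2:* With $\Lambda=L/\ln L$,

$$\kappa^*(k,L,M)\ge c\min\left\{\sqrt\Lambda,\ \rho\,(\Lambda/\rho^2)^{1/q}\right\}.$$

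Combining this with Theorem 3.1 and (2) gives the trade-off between samples and stability. Both the theorem and the corollary are proved in Appendix V.

*Corollary 3.3:* If $q\ge4$ and $q\ge\min\{L,\sqrt k\}$, then

$$\frac{c}{\sqrt{\ln L}}\min\{\sqrt L,\rho L^{1/q}\}\le\kappa^*(k,L,M)\le C\min\{\sqrt L,\rho L^{1/q}\}.$$

To interpret these bounds, suppose that $k\ge L^{3/2}$. The optimal condition number then behaves as follows.

| Number of samples | $\kappa^*(k,L,M)$ |
|---|---|
| $M=k$ | $2L/\pi+O(1/L)$ |
| $k+L\le M\le k+k/\sqrt\Lambda$ | between $c\sqrt{L/\ln L}$ and $C\sqrt L$ |
| $k+k/\sqrt\Lambda\le M\le2k$ | $\asymp k/(M-k)$ |

The middle range is a plateau whose length is proportional to $k$ for fixed $L$. In the last range, Gaussian matrices are optimal up to a constant in the worst case.

## IV. EXAMPLES

### A. Unions of Lines

For $k=1$ the logarithmic gap can be closed. The proof is in Appendix VI.

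*Theorem 4.1:* For all $L\ge3$ and $M\ge2$,

$$\kappa^*(1,L,M)\asymp L^{1/M}\left(1+\frac{\ln L}{M}\right)^{\frac12-\frac1M}.$$

The matrix attaining this order has $M-2$ random rows. Its last two rows are designed for the lines that the random rows nearly annihilate.

Apply the theorem to the differences of $n$ points in a Euclidean space. For fixed $M\ge3$, it gives a linear map into $\mathbb R^M$ with distortion $O(n^{2/M}(\ln n)^{1/2-1/M})$. Random projection, as in Matoušek [9], gives $O(n^{2/M}(\ln n)^{1/2})$. In three dimensions the exponent of the logarithm falls from $1/2$ to $1/6$. The optimality in Theorem 4.1 concerns arbitrary sets of $L$ vectors, and we do not claim it for sets of differences.

### B. Infinitely Many Subspaces

The discussion in [1] ends by asking about stability for infinite unions. Theorem 2.2 gives a guarantee without any geometric assumption, provided that the constant may depend on the subspaces being compared.

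*Corollary 4.2:* Let $\bigcup_{j\ge1}S_j$ be a union of subspaces of a real Hilbert space with $k_{\max}<\infty$. There is one map with $k_{\max}$ orthonormal sampling vectors which, simultaneously for all $L\ge2$, satisfies

$$K_F\le1,\qquad K_I\le CL^2\ln^2L\qquad\text{on } S_1\cup\dots\cup S_L .$$

Indeed, for $i<j$ enlarge $S_i+S_j$ to dimension $k_{\max}$ and give it the angle $c/(j\ln j)^2$. These angles sum to at most $\pi/2$ when $c$ is small. By Theorem 2.6, only the logarithmic factor could be improved in a bound valid for all models.

Theorem 2.2 also applies to the setting of [8]. Any sequence of closed subspaces $V_j$ of codimension $k$ has a common complement whose unit vectors are at distance at least $\sin\theta_j$ from $V_j$. To see this, take $S_j=V_j^\perp$ and use the span of the $\phi_i$. One may choose $\theta_j$ of order $1/(j\ln^2(j+1))$, whereas the construction in [8] gives distances of order $j^{-5k}$ for fixed $k$.

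## V. DISCUSSION AND CONCLUSION

The worst-case instability of sampling at the minimal rate is governed by the number of subspaces alone. Its growth with the subspace dimension under Gaussian sampling can be removed entirely by design. Above the minimal rate, the first few samples are the most valuable, and for high-dimensional subspaces they are followed by a long plateau.

Some gaps remain. For $2\le q<\min\{L,\sqrt k\}$, our bounds can differ by a power of $L$. In particular, we do not know whether $\kappa^*(k,L,k+1)\le C\sqrt L$ holds uniformly in $k$. We have not removed the factor $\sqrt{\ln L}$ from Corollary 3.3. Finally, Theorem 3.2 is a lower bound for $\kappa^*$, and for $K^*$ we have proved only (3).

## APPENDIX I
## PROOF OF THEOREM 2.2 AND PROPOSITION 2.4

The Bernstein–Szegő inequality [18, Section 5.1] states that a real trigonometric polynomial $T$ of degree at most $n$ satisfies $T'^2+n^2T^2\le n^2\|T\|_\infty^2$. Hence $\arcsin(T/\|T\|_\infty)$ is $n$-Lipschitz when $T\not\equiv0$. In particular,

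$$T(t_0)=0,\quad |t_0|\le\frac\pi{2n}\quad\Longrightarrow\quad |T(0)|\le\|T\|_\infty\sin(n|t_0|).\tag{4}$$

*Lemma A.1:* Let $\Phi\in\mathbb R^{k\times N}$ have orthonormal rows, and let $\sigma_{\min}(X_i)=\sin\varphi$ with $0\le\varphi<\pi/2$. There is a path $\Phi(t)$ of matrices with orthonormal rows such that $X_j(t)=\Phi(t)\Omega_j$ has the following properties.

1. $\Phi(0)=O\Phi$ for an orthogonal matrix $O$.
2. $\sin^2(\varphi+t)$ is an eigenvalue of $X_i(t)^TX_i(t)$.
3. For every $j$ and every real $s$, the functions $\det X_j(t)$ and $\det(X_j(t)^TX_j(t)-sI)$ are trigonometric polynomials of degrees at most $1$ and $2$ respectively.

*Proof:* Multiplying $\Phi$ on the left by an orthogonal matrix, we may assume that $X_iv=\sin\varphi\,e_1$ and $X_i^Te_1=\sin\varphi\,v$ for a unit vector $v$. Let $w$ be the first row of $\Phi$, and put $u=\Omega_iv$. The projection of $u$ onto the row space is $\sin\varphi\,w$. Therefore

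$$z=(u-\sin\varphi\,w)/\cos\varphi$$

is a unit vector orthogonal to all rows. Define $\Phi(t)$ by replacing $w$ with $w\cos t+z\sin t$.

We have $\Omega_i^Tw=\sin\varphi\,v$ and $\Omega_i^Tz=\cos\varphi\,v$. The first row of $X_i(t)$ is thus $\sin(\varphi+t)v^T$, and its other rows are orthogonal to $v$. This proves 2).

Only the first row $\ell(t)^T$ of $X_j(t)$ varies, and it is linear in $(\cos t,\sin t)$. Moreover $X_j(t)^TX_j(t)-sI=B+\ell\ell^T$ with $B$ constant, and $\det(B+\ell\ell^T)=\det B+\ell^T\operatorname{adj}(B)\ell$. This proves 3). ∎

*Proof of Theorem 2.2:* First consider $L$ subspaces of $\mathbb R^N$ with $\sum\theta_j<\pi/2$. The case $N=k$ is trivial, so let $N>k$.

For a large integer $n$, put $m_j=\lfloor n\theta_j/\pi\rfloor+1$. Then $2\sum_jm_j\le n$. Let

$$\alpha_{jl}=\frac{(2l-1)\theta_j}{2m_j},\qquad l=1,\dots,m_j .$$

Every point of $[0,\theta_j]$ is at distance less than $\pi/2n$ from some $\alpha_{jl}$. On the set of $k\times N$ matrices with orthonormal rows, define

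$$P(\Phi)=\prod_{j=1}^L\prod_{l=1}^{m_j}\det\left(X_j^TX_j-\sin^2\alpha_{jl}\,I\right).$$

This set is a compact connected real analytic manifold. The factor indexed by $(j,l)$ is nonzero at $\Phi=\Omega_j^T$, so $P$ does not vanish identically. Let $\Phi$ maximise $|P|$.

Suppose that $\sigma_{\min}(X_i)=\sin\varphi$ with $0\le\varphi<\theta_i$. Along the path of Lemma A.1, $T(t)=P(\Phi(t))$ has degree at most $n$, and $|T(0)|=\|T\|_\infty>0$. But $T$ vanishes at every $t_0=\alpha_{il}-\varphi$, and one of these satisfies $|t_0|<\pi/2n$. This contradicts (4). The case $\sum\theta_j=\pi/2$ follows by compactness.

For a countable family, apply the finite case inside the span of the first $L$ subspaces. Along a subsequence, the $k$ sampling vectors converge weakly. The limit map $\Phi$ has norm at most one and satisfies all the lower bounds. If $W$ is a $k$-dimensional subspace containing the limit vectors and $P_W$ is the projection onto it, then $\|\Phi x\|=\|\Phi P_Wx\|\le\|P_Wx\|$. An orthonormal basis of $W$ therefore has the required property. ∎

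*Proof of Proposition 2.4:* Use $P(\Phi)=\prod_j\det X_j$, which satisfies $|P|\le1$. While some $\sigma_{\min}(X_i)=\sin\varphi$ has $\varphi<(1-\eta)\pi/2L$, move along the path of Lemma A.1 to a maximum of $|P|$.

On this path $T(t)=P(\Phi(t))$ has degree at most $L$ and vanishes at $-\varphi$. By (4),

$$|T(0)|\le\cos(\eta\pi/2)\|T\|_\infty\le e^{-\eta^2}\|T\|_\infty.$$

Each update thus increases $\ln|P|$ by at least $\eta^2$.

Start from $\Phi=(GG^T)^{-1/2}G$ with $G$ Gaussian. Then $\mathbb E\ln\det(GG^T)\le k\ln N$, and

$$\mathbb E\ln\det(G\Omega_j)^2=\sum_{l=1}^k\mathbb E\ln\chi_l^2\ge k\,\mathbb E\ln\chi_1^2\ge-k\ln4 .$$

The initial value of $-\ln|P|$ therefore has mean at most $\frac12kL\ln(4N)$. ∎

## APPENDIX II
## PROOF OF THEOREMS 2.3 AND 2.6

*Lemma A.2:* Let $e$ be a unit vector orthogonal to $\mathbb R^N$. Suppose that a linear map $\Phi$ into $\mathbb R^{M+1}$ satisfies $a\|x\|\le\|\Phi x\|\le b\|x\|$ on $\bigcup_j(S_j\oplus\mathbb Re)$, where $a>0$. Then some linear map $\Psi$ into $\mathbb R^M$ satisfies the same bounds on $\bigcup_jS_j$. Consequently

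$$\kappa^*(k+1,L,M+1)\ge\kappa^*(k,L,M),\qquad K^*(d+1,L,M+1)\ge K^*(d,L,M).$$

*Proof:* Let $\Psi$ be $\Phi$ followed by the projection onto $(\Phi e)^\perp$. For $x\in S_j$, the norm $\|\Psi x\|=\min_t\|\Phi(x+te)\|$ lies between $a\|x\|$ and $b\|x\|$. For $K^*$, apply this to the subspaces $S_i+S_j$. ∎

*Proof of Theorem 2.3:* By Lemma A.2 it suffices to prove the lower bounds for $k=1$. Take $L$ equally spaced lines in the plane and a unit functional. Let $a\le\pi/2L$ be the angle between its kernel and the nearest line.

If $L$ is even, the condition number is $\cot a\ge\cot(\pi/2L)$. If $L$ is odd, it is

$$\frac{\cos(\pi/2L-a)}{\sin a}=\cos\frac\pi{2L}\cot a+\sin\frac\pi{2L}\ge\frac1{\sin(\pi/2L)}.\qquad∎$$

*Proof of Theorem 2.6:* By Lemma A.2 we may take $d=2$. Put $p=\lfloor L^{1/q}/12\rfloor$. If $p=0$, the claim is trivial for small $c$. Otherwise let $Y\subset\mathbb Z^{q+1}$ consist of the following vectors, for each $a=1,\dots,q+1$:

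- all $x\in p\mathbb Z^{q+1}$ with $x_a=\|x\|_\infty=p^2$;
- all $y\in\{0,\dots,p-1\}^{q+1}$ with $y_a=0$.

Then $|Y|\le2(q+1)(3p)^q\le L$, and $Y$ contains $0$ and every $p^2e_a$. Every integer vector $z$ with $z_a=\|z\|_\infty=p^2$ is a difference of two points of $Y$, as one sees by rounding its entries up to multiples of $p$.

Let $e$ be a unit vector orthogonal to $\mathbb R^{q+1}$, and consider the lines $\mathbb R(e+\eta x)$ for $x\in Y$. If $K>K^*(2,L,q+1)$, then for each $\eta>0$ some $\Phi_\eta$ into $\mathbb R^{q+1}$ has lower and upper bounds $1$ and $K$ on all planes

$$\operatorname{span}(e+\eta x,\ x-y),\qquad x\ne y\in Y .$$

These planes contain $e$ and every $e_a$, so the matrices $\Phi_\eta$ are bounded. A subsequential limit as $\eta\to0$ has the same bounds on the planes $\operatorname{span}(e,x-y)$. Lemma A.2 now gives $\Psi:\mathbb R^{q+1}\to\mathbb R^q$ with these bounds on all differences of points of $Y$.

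Scale a nonzero $v\in\ker\Psi$ so that $v_a=\|v\|_\infty=p^2$ for some $a$, and let $z$ be a nearest integer vector. Then

$$p^2\le\|z\|\le\|\Psi z\|=\|\Psi(z-v)\|\le\tfrac12\sum_{b\ne a}\|\Psi e_b\|\le qK/2 .$$

This proves (3). ∎

## APPENDIX III
## PROOF OF THEOREM 2.5

We may assume that $\sum p_j=1$. Let $\Phi$ maximise

$$F(\Phi)=\sum_jp_j\ln|\det X_j|^2-\|\Phi\|_F^2$$

over $\mathbb C^{k\times N}$. A finite maximum exists, because $F$ is upper semicontinuous, is finite for generic $\Phi$, and tends to $-\infty$ at infinity.

Write $\Phi=AW$, where $W$ has orthonormal rows. The part of $F$ that depends on $A$ is $\ln|\det A|^2-\|A\|_F^2$, which is maximal only for unitary $A$. So $\Phi$ has orthonormal rows.

Let $u\in S_i$ be a unit vector, and write $\Phi u=\sigma y$ with $\sigma>0$ and $\|y\|=1$. For $\zeta\in\mathbb C$ put $\Phi_\zeta=\Phi+(\zeta-\sigma)yu^*$. Each $\det(\Phi_\zeta\Omega_j)$ is affine in $\zeta$, and for $j=i$ it is a nonzero multiple of $\zeta$. Also $\|\Phi_\zeta\|_F^2-|\zeta|^2$ is constant. Hence

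$$F(\Phi_\zeta)=p_i\ln|\zeta|^2-|\zeta|^2+h(\zeta)$$

with $h$ subharmonic.

If $\sigma<\sqrt{p_i}$, the maximum principle gives $\zeta$ with $|\zeta|=\sqrt{p_i}$ and $h(\zeta)\ge h(\sigma)$. The sum of the first two terms is strictly larger at this $\zeta$ than at $\sigma$, which contradicts maximality. ∎

## APPENDIX IV
## PROOF OF THEOREM 3.1

Let $\Phi\in\mathbb R^{M\times N}$ maximise

$$F(\Phi)=\tfrac12\sum_j\ln\det(X_j^TX_j)-\tfrac12\|\Phi\|_F^2 .$$

A maximiser exists as in Appendix III, and every $X_j$ then has full column rank. The gradient vanishes, so $\Phi=\sum_jX_j(X_j^TX_j)^{-1}\Omega_j^T$. Multiplying by $\Phi^T$ shows that $\Phi\Phi^T$ is a sum of $L$ orthogonal projections. Thus

$$\|\Phi\|^2\le L.\tag{5}$$

It remains to bound $\sigma=\sigma_{\min}(X_1)$ from below, the other indices being identical. Choose a unit vector $u\in S_1$ with $\|\Phi u\|=\sigma$. Put

$$a_j=X_j(X_j^TX_j)^{-1}\Omega_j^Tu,$$

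so that $\|a_1\|=1/\sigma$. Let $Q_j$ be the projection onto $(\operatorname{range}X_j)^\perp$. It has rank $r=q-1$, and $Q_ja_j=0$.

Replacing $\Phi$ by $\Phi+yu^T$ multiplies $\det(X_j^TX_j)$ by $(1+\langle a_j,y\rangle)^2+\|a_j\|^2\|Q_jy\|^2$. To check this, multiply on the left by an orthogonal matrix and on the right by an invertible one, so that $X_j$ becomes $\binom{I}{0}$ and only its first column is perturbed. Maximality now gives, for all $y\in\mathbb R^M$,

$$\tfrac12\sum_j\ln\left[(1+\langle a_j,y\rangle)^2+\|a_j\|^2\|Q_jy\|^2\right]\le\langle\Phi u,y\rangle+\tfrac12\|y\|^2 .\tag{6}$$

*The case $q\ge3$.* The second order terms of (6) at $y=0$ give

$$\sum_j\left(\|a_j\|^2Q_j-a_ja_j^T\right)\preceq I .\tag{7}$$

Let $\Sigma=\sum_j\|a_j\|^2$. First take the trace of (7) over the span of the ranges of all the $Q_j$. This span has dimension at most $\min\{M,Lr\}$, so

$$(r-1)\Sigma\le\min\{M,Lr\}.$$

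Next take the trace over the range of $Q_1$. Since $\operatorname{tr}(Q_1Q_j)\ge0$, we obtain $r\|a_1\|^2-\Sigma\le r$. Together these give

$$\sigma^{-2}\le1+\frac{\min\{M,Lr\}}{r(r-1)},$$

and (5) completes this case.

*The case $q=2$.* Average (6) over $y\sim\mathcal N(0,I/M)$. The right side has mean $1/2$.

If $a_j\ne0$, identify the plane spanned by $a_j$ and the range of $Q_j$ with $\mathbb C$, with $a_j$ on the positive real axis. The $j$th term on the left is then $\ln\big|1+\|a_j\|\xi_j\big|$, where $\xi_j$ is rotation invariant and $|\xi_j|$ is distributed as $\chi_2/\sqrt M$. By Jensen's formula its mean is

$$\mathbb E\max\{0,\ln(\|a_j\||\xi_j|)\}\ge0.$$

Since $\mathbb E\ln\chi_2>0$, the mean for $j=1$ is at least $-\ln(\sigma\sqrt M)$. Hence $\sigma^{-2}\le eM$, and (5) finishes the proof. ∎

## APPENDIX V
## PROOF OF THEOREM 3.2 AND COROLLARY 3.3

We use three known facts about Gaussian matrices. Let $G$ be of size $M\times k$.

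- **(G1)** For $t\ge0$, each of the events $\|G\|>\sqrt M+\sqrt k+t$ and $\sigma_{\min}(G)<\sqrt M-\sqrt k-t$ has probability at most $e^{-t^2/2}$ [19].
- **(G2)** $\mathbb P(\sigma_{\min}(G)\le s)\le(es\sqrt M/q)^q$. See [6] and [7, Proposition A.3]. For $k=1$ this follows from the Chernoff bound $\mathbb P(\chi_M\le\tau\sqrt{M/e})\le\tau^M$.
- **(G3)** For $1\le l\le M/2$, the $l$th smallest singular value of an $M\times M$ Gaussian matrix exceeds $C_0l/\sqrt M$ with probability at most $C_0e^{-c_0l^2}$, where $C_0,c_0$ are absolute constants [20].

The bound (2) follows from (G1), (G2) and a union bound over the $L$ subspaces. For the lower bound we need estimates in the opposite direction.

*Lemma A.3:* There are absolute constants $b,C_1$ such that $\sigma=\sigma_{\min}(G)$ satisfies

1. $\mathbb P(\sigma>C_1l/\sqrt M)\le e^{-l^2}$ for every integer $l$ with $q\le l\le M/b$;
2. $\mathbb P(\sigma\le C_1tq/\sqrt M)\ge t^q/2$ for $0<t\le1$.

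*Proof:* Extend $G$ to a square Gaussian matrix. By interlacing, $\sigma$ is at most the $q$th smallest singular value of the extension. Applying (G3) to a large constant multiple of $l$ gives 1).

For $t=1$ and $q\le M/b$, statement 2) follows from 1). For $t=1$ and $q>M/b$, it holds once $C_1\ge\sqrt2\,b$, because the first column of $G$ has norm at most $\sqrt{2M}$ with probability at least $1/2$.

The joint density of the singular values $s_1>\dots>s_k>0$ is proportional to

$$\prod_is_i^{q-1}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2).$$

The density of $\sigma=s_k$ is therefore $s^{q-1}h(s)$ with $h$ nonincreasing. A change of variables gives $\mathbb P(\sigma\le ts)\ge t^q\,\mathbb P(\sigma\le s)$, which proves 2) for all $t$. ∎

*Proof of Theorem 3.2:* We use fixed subspaces to control $\|\Phi\|$, and random ones to defeat every matrix in a net. Larsen and Nelson [4] use a scheme of this kind for small distortion.

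Since $\kappa^*\ge1$, we may assume that $L$ exceeds a large constant. We may also assume that $M\le2(k+\ln L)$, for otherwise $\rho$ and $\Lambda^{1/q}$ are bounded.

1\) *Fixed subspaces.* Put $h=\lfloor(\ln L)/4\rfloor$ and $N=100(k+h)$. Then

$$N\ge100k+20\ln L\ge M,\qquad MN\asymp q^2\rho^2.$$

Split $\mathbb R^N$ into 100 coordinate blocks of dimension $k$ and 100 of dimension $h$. Include in $\mathcal A$ each block of the first kind. In each block of the second kind, include the lines through a $1/2$-net of its unit sphere. This uses at most $100(1+5^h)\le L/2$ subspaces. For every $\Phi$, one of them contains a unit vector $x$ with

$$\|\Phi x\|\ge\|\Phi\|/(2\sqrt{200}).\tag{8}$$

2\) *Random subspaces.* Add the ranges of $n=\lfloor L/2\rfloor$ independent $N\times k$ Gaussian matrices $H_j$. By (G1), all of them satisfy $\sigma_{\min}(H_j)\ge\sqrt N/2$, except with probability at most $ne^{-0.08N}<1/2$.

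3\) *The net.* The set of $M\times N$ matrices with orthonormal rows contains a $1/L$-net, in the spectral norm, of size at most $(3L)^{MN}$. Put $E=MN\ln(3L)+1$, so that $n/E\asymp\Lambda/(q\rho)^2$. Suppose that $s$ satisfies

$$\mathbb P(\sigma>s)^n\le e^{-E}.\tag{9}$$

For each $W$ in the net, the $WH_j$ are independent Gaussian matrices. Except with probability $1/e$, every such $W$ therefore has some $j$ with $\sigma_{\min}(WH_j)\le s$. Fix the $H_j$ so that this and the conclusion of step 2 both hold.

Any $\Phi$ can be written as $AW'$, where $W'$ has orthonormal rows and $\|A\|=\|\Phi\|$. Approximating $W'$ from the net, we find a unit vector $x\in\mathcal A$ with $\|\Phi x\|\le\|\Phi\|(2s/\sqrt N+1/L)$. With (8), this gives

$$\kappa^*(k,L,M)\ge c\min\{\sqrt N/s,\ L\}.\tag{10}$$

4\) *Choice of $s$ when $n\ge2E$.* Take $t=(2E/n)^{1/q}$ and $s=C_1tq/\sqrt M$. Part 2) of Lemma A.3 gives (9). Since $q^{2/q}$ is bounded, $\sqrt N/s\ge c\rho(\Lambda/\rho^2)^{1/q}$, and (10) proves the theorem.

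5\) *Choice of $s$ when $n<2E$.* Now $\Lambda\le C(q\rho)^2$, so it suffices to prove $\kappa^*\ge c\min\{\sqrt\Lambda,\rho\}$. Put $l=\max\{q,\lceil\sqrt{E/n}\,\rceil\}$. Then

$$\sqrt{MN}/l\asymp\min\{\sqrt\Lambda,\rho\}.$$

If $l\le M/b$, part 1) of Lemma A.3 gives (9) with $s=C_1l/\sqrt M$, and (10) applies.

If $l>M/b$, then $\min\{\sqrt\Lambda,\rho\}\le C\sqrt{N/M}$. The inequality $n<2E$ gives $L\le CM(M+\ln L)\ln L$, which forces $\ln L\le CM$. Hence $N\le CM$, and the claim follows from $\kappa^*\ge1$. ∎

*Proof of Corollary 3.3:* If $q\ge L$, then $L/(q-2)\le2$. If $q\ge\sqrt k$, then $M\le2q^2$. In either case Theorem 3.1 gives $\kappa^*\le C\sqrt L$, and (2) supplies the other upper bound.

If $\rho^2\ge\Lambda$, Theorem 3.2 gives $\kappa^*\ge c\sqrt\Lambda$, which suffices. Otherwise it gives

$$\kappa^*\ge c\rho L^{1/q}(\rho^2\ln L)^{-1/q}.$$

When $q\ge L$, we have $\rho^2\ln L<L\le q$. When $q\ge\sqrt k$, we have $\rho^2\ln L\le6q^2\ln^2L$. As $q\ge4$, both cases yield $(\rho^2\ln L)^{1/q}\le C\sqrt{\ln L}$. ∎

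## APPENDIX VI
## PROOF OF THEOREM 4.1

Here $q=M$ and $\rho^2=1+(\ln L)/M$. Put $\tau=(\rho^2/L)^{1/M}$. We must show that $\kappa^*(1,L,M)\asymp\rho/\tau$.

*Upper bound.* Let the unit vectors $u_1,\dots,u_L$ span the lines. For $M=2$, take the real and imaginary parts of the vector in part 2) of Theorem 2.1 as the two rows. This gives $\kappa\le\sqrt L=\rho/\tau$.

For $M\ge3$, let $G$ be a Gaussian matrix with $M-2$ rows. Put

$$s=\tau\sqrt{(M-2)/e},\qquad J=\{j:\|Gu_j\|<s\}.$$

The Chernoff bound in (G2) gives $\mathbb E|J|\le L\tau^{M-2}$. By Markov's inequality and (G1), we can choose $G$ so that

$$|J|\le2L\tau^{M-2},\qquad\max_j\|Gu_j\|\le C\rho\sqrt M .$$

By part 2) of Theorem 2.1, some $\psi\in\mathbb C^N$ with $\|\psi\|=s\sqrt{|J|}$ satisfies $|\langle\psi,u_j\rangle|\ge s$ for all $j\in J$. Its norm obeys

$$\|\psi\|^2\le ML\tau^M=M\rho^2.$$

Append the real and imaginary parts of $\psi$ to $G$ as two further rows. The resulting matrix satisfies $s\le\|\Phi u_j\|\le C\rho\sqrt M$ for every $j$. Hence $\kappa\le C\rho/\tau$.

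*Lower bound.* We may assume that $\ln L\ge C_2M$ for a large constant $C_2$, since otherwise $\rho/\tau$ is bounded. Put

$$m=\left\lfloor\frac{\ln L}{4(M+1)}\right\rfloor\ge c\rho^2,\qquad N=m(M+1).$$

Include in $\mathcal A$ the lines through a $1/2$-net of the unit sphere of $\mathbb R^N$. There are at most $5^N\le L/2$ of them.

Split $\mathbb R^N$ into $m$ coordinate blocks of dimension $M+1$. For a number $R\ge2$, include in each block the lines through all integer vectors $z$ with

$$(R-1)\sqrt{M+1}\le\|z\|\le(R+1)\sqrt{M+1}.$$

The unit cubes centred at these vectors lie in the shell with radii $(R\pm\frac32)\sqrt{M+1}$. The number of lines per block is therefore at most

$$3(M+1)(2\pi e)^{(M+1)/2}(R+\tfrac32)^M\le(C_3R)^M .$$

Choose $R=(L/2m)^{1/M}/C_3$, so that there are at most $L$ lines in total. Since $L/2m\ge\sqrt L$, we have $R\ge2$ when $C_2$ is large enough.

Let $\Phi\in\mathbb R^{M\times N}$ have $\|\Phi\|=1$. Some unit vector in the net has an image of norm at least $1/2$. Since $\|\Phi\|_F^2\le M$, the restriction $\Phi_0$ to some block satisfies $\|\Phi_0\|_F^2\le M/m$.

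Choose $v\in\ker\Phi_0$ with $\|v\|=R\sqrt{M+1}$. Round its coordinates independently to adjacent integers, preserving their means. The result $z$ is always one of the chosen integer vectors, and

$$\mathbb E\|\Phi_0z\|^2=\mathbb E\|\Phi_0(z-v)\|^2\le\tfrac14\|\Phi_0\|_F^2\le\frac M{4m}.$$

As $\|z\|\ge\frac12R\sqrt{M+1}$, some outcome satisfies $\|\Phi z\|/\|z\|\le1/(R\sqrt m)$. Therefore

$$\kappa(\Phi,\mathcal A)\ge\tfrac12R\sqrt m\ge c\,L^{1/M}m^{1/2-1/M}\ge c\rho/\tau .\qquad∎$$
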